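# Modal Analysis with Correlated Time Samples: Upper and Lower Bounds for the SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless Structural Health Monitoring (SHM) systems save energy by collecting few vibration samples. For an undamped, freely vibrating structure with $N$ orthonormal mode shapes, Park, Wakin, and Gilbert showed that a Singular Value Decomposition (SVD) of $O(N\log(N/\tau))$ snapshots, taken at independent random times, estimates the mode shapes with failure probability $\tau$. Their schedule requires only a lower bound on the spacing of the modal frequencies. We ask how far this count can be reduced when the times may have any joint distribution. For fixed accuracy, we construct a schedule with the same guarantee that uses $O(N\sqrt{\log N\log\log N}+N\log(1/\tau))$ samples. We also prove that $\Omega(N(\log N)^{1/3}/(\log\log N)^3+N\log(1/\tau))$ samples are necessary. The lower bound holds for every schedule, provided that no upper bound on the frequencies is given, singular vectors are matched to modes in order of amplitude, the accuracy parameter is at most $1/4$, and $\tau\le1/2$.

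## I. Introduction

### A. Sampling in wireless SHM systems

An SHM system looks for damage in a bridge or building by tracking its modal parameters. Its sensors often run on batteries, and every sample costs energy to acquire and transmit. The sampling schedule must be fixed before the modal frequencies are known. One would therefore like a single short schedule that serves every structure.

### B. Random sampling in modal analysis

Park, Wakin, and Gilbert [1] gave such a schedule. All $N$ sensors sample at the same independent random times, and the left singular vectors of the data matrix estimate the mode shapes. About $N\log N$ samples suffice, however widely the frequencies are spread.

Their proof shows that $N$ sampled complex exponentials are nearly orthonormal. With independent times, this property cannot be had without the logarithm, because equally spaced frequencies create a coupon collector problem (compare [2]). That obstruction does not apply to dependent times. It leaves open both that $O(N)$ well-chosen samples suffice and that $N\log N$ are always needed.

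### C. Contributions

We show that neither alternative holds. Fix a small accuracy parameter and failure probability, and consider schedules that give the SVD guarantee of [1] in the sense of Definition 1. The least possible number of samples lies between
$$N(\log N)^{1/3-o(1)}\quad\text{and}\quad N(\log N)^{1/2+o(1)}.$$
For fixed accuracy and failure probability $\tau\le\exp(-\sqrt{\log N\log\log N})$, our bounds match, and the answer is of order $N\log(1/\tau)$.

The upper bound comes from random shifts of one random, high-dimensional arithmetic progression. The estimator is unchanged and the samples are unweighted. The lower bound shows that a short schedule fails in one of two ways, according to whether its times satisfy many or few additive relations.

## II. Background

We use the model and notation of [1], writing $\{x\}$ for a vector and $[A]$ for a matrix. The analytic displacement signal of an undamped $N$-degree-of-freedom system in free vibration is
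$$\{v(t)\}=\sum_{n=1}^N\{\psi_n\}A_ne^{i\omega_nt}.$$
The mode shapes $\{\psi_n\}$ are assumed orthonormal. The frequencies $\omega_n>0$ differ from one another by at least a known number $\delta_{\min}$. We number the modes so that $|A_1|\ge\dots\ge|A_N|>0$. Logarithms are natural unless a base is shown.

## III. Problem Formulation

### A. The Gram matrix and the SVD

Sampling at $t_1,\dots,t_M$ gives the data matrix $[V]=[\Psi][\Gamma][S]$. Here $[\Psi]$ has the mode shapes as columns, $[\Gamma]=\sqrt M\operatorname{diag}(A_n)$, and $[S]_{n,m}=e^{i\omega_nt_m}/\sqrt M$.

Let $\{\hat\psi_n\}$ be the left singular vector belonging to the $n$th largest singular value, with its phase aligned to $\{\psi_n\}$. By [1, Appendix A], the condition
$$\|[S][S]^*-[I]\|_2\le\epsilon\tag{1}$$
implies, for all $n$,
$$\|\{\psi_n\}-\{\hat\psi_n\}\|_2\le\min\Big\{\sqrt2,\ \frac{\epsilon\sqrt{1+\epsilon}}{\sqrt{1-\epsilon}}\,\mathrm{sep}_n(\epsilon)\Big\},\tag{2}$$
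where
$$\mathrm{sep}_n(\epsilon)=\max_{l\ne n}\frac{\sqrt2|A_l||A_n|}{\min_{|c|\le1}\big||A_l|^2-|A_n|^2(1+c\epsilon)\big|}.$$

**Definition 1.** A *sampling scheme* is a probability distribution on $M$-tuples of real times that depends only on $N,\delta_{\min},\epsilon,\tau$. It is *$(\epsilon,\tau)$-accurate* if, for each structure in Section II, (2) holds for all $n$ with probability at least $1-\tau$.

### B. Earlier sampling results

Condition (1) says that the samples form a subspace embedding for the span of the exponentials. When the frequencies are known, spectral sparsification provides $O(N/\epsilon^2)$ weighted samples [3]. When they are unknown, the best bound for (1) that we know of is $O(N\log(N/\tau)/\epsilon^2)$. It follows from matrix concentration [4] and appears in [1] and in later work on Fourier-sparse signals [5].

Structured random schedules have been studied before. Kämmerer [6] uses unions of rank-1 lattices, with logarithmic oversampling. Closest in spirit to our construction, Antezana, Carbajal, and Romero [7] use random shifts of a fixed lattice. Their bounds depend on how the spectrum folds modulo the dual lattice. Here the spectrum is an arbitrary separated set.

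Other estimators lead to different questions. Atomic norm minimization recovers mode shapes exactly under a known bandwidth and further assumptions [8]. Kapralov [9] estimates $N$ specified Fourier coefficients from $O(N)$ samples with a nonlinear algorithm. Neither result gives (1), and our lower bound does not restrict such estimators.

## IV. Main Results

We first give the construction and then the lower bound. All proofs are in the Appendix.

### A. Correlated time sampling

Take $8\pi/(\epsilon\delta_{\min})$ as the unit of time. Independently draw shifts $s_1,\dots,s_K$ uniformly from $[0,1]$ and steps $\alpha_1,\dots,\alpha_d$ uniformly from $[0,1/(d\ell)]$. Sample at
$$t(j,v)=s_j+v\cdot\alpha,\qquad 1\le j\le K,\quad v\in B,\tag{3}$$
where $B$ is a cube filling almost all of $\{0,\dots,\ell-1\}^d$. The parameters are given in Appendix C. For fixed $\tau$, the dimension $d$ is about $\sqrt{\log N/\log\log N}$.

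**Theorem 2.** *Let $N\ge3$, $1/\log N\le\epsilon<1$, and $0<\tau\le1/2$. There is a sampling scheme with time span $t_{\max}\le16\pi/(\epsilon\delta_{\min})$ and*
$$M=O\Big(\frac{N}{\epsilon^2}\big(\sqrt{\log N\log\log N}+\log(1/\tau)\big)\Big)$$
*such that, for each set of $N$ frequencies separated by $\delta_{\min}$, (1) holds with probability at least $1-\tau$. In particular, the scheme is $(\epsilon,\tau)$-accurate. The implied constant is absolute.*

The scheme is (3), except in ranges where independent sampling already meets the bound. Informally, independent samples have about $N$ separate opportunities to form a harmful cluster. In (3), clusters recur under translation of $v$, so far fewer of them are essentially different.

The time span also improves on [1] by a factor of $\log N$. That gain comes directly from a classical inequality [10].

### B. Arbitrary sampling schemes

**Theorem 3.** *There are absolute constants $c>0$ and $N_0$ such that the following holds. If $N\ge N_0$, $0<\epsilon\le1/4$, and $0<\tau\le1/2$, then every $(\epsilon,\tau)$-accurate scheme satisfies*
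$$M\ge cN\Big(\frac{(\log N)^{1/3}}{(\log\log N)^3}+\log(1/\tau)\Big).$$
*The same bound holds for every scheme that ensures $\|[S][S]^*\|_2\le16$ with probability at least $1-\tau$ for each set of $N$ frequencies separated by $\delta_{\min}$.*

The theorem allows any time span and any dependence among the times. In the structures that defeat a shorter scheme, one mode has twice the amplitude of all the others, yet the leading singular vector is at distance more than $1$ from its shape. These structures may have very large frequencies.

For fixed $\epsilon\le1/4$ and $\tau\le\exp(-\sqrt{\log N\log\log N})$, the two theorems give the optimal order $N\log(1/\tau)$. For constant $\tau$, we have not closed the gap between the exponents $1/3$ and $1/2$. The results are asymptotic, and we make no claim about sensor networks of practical size.

## Appendix

We now drop the brackets on vectors and matrices. We write $e(x)=e^{2\pi ix}$, $\mathbb T=\mathbb R/\mathbb Z$, and $\|x\|_{\mathbb T}$ for the distance to the nearest integer.

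### A. Perturbation analysis

Since (1) implies (2), Theorem 2 needs only (1). For Theorem 3 we need a converse. For a finite frequency set $\Omega$, put
$$G_\Omega=\Big(\frac1M\sum_me^{i(\omega-\omega')t_m}\Big)_{\omega,\omega'\in\Omega}.$$

**Lemma 4.** *Under either hypothesis of Theorem 3, each $\delta_{\min}$-separated set $\Omega$ of $N-1$ real numbers has $\|G_\Omega\|\le16$ with probability at least $1-\tau$.*

*Proof.* Shift $\Omega$ to make it positive and add one more separated frequency. Under the second hypothesis, we pass to a principal submatrix.

Under the first, give the new mode amplitude $2$ and the others amplitude $1$. The positive semidefinite matrix $\Psi^*VV^*\Psi/M$ has first diagonal entry $4$ and contains $G_\Omega$ as a principal submatrix. If $\|G_\Omega\|>16$, then $|\langle\psi_1,\hat\psi_1\rangle|^2<4/16$, so $\|\psi_1-\hat\psi_1\|>1$. For $\epsilon\le1/4$, the right side of (2) at $n=1$ is below $1/2$. ∎

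### B. Two lemmas on linear forms

**Lemma 5.** *Let $f_1,\dots,f_r:\mathbb T\to\mathbb C$ be measurable, with $|f_a|\le\lambda$, $\|f_a\|_2^2\le\lambda\mu$, and $\|\hat f_a\|_\infty\le\mu$. If $u_1,\dots,u_r\in\mathbb Z^d$ have rank $\rho$, then*
$$\Big|\int_{\mathbb T^d}\prod_af_a(u_a\cdot\alpha)\,d\alpha\Big|\le\lambda^{r-\rho}\mu^\rho.$$

*Proof.* Remove the factors with $u_a=0$. By taking Fejér means, we may assume that the $f_a$ are trigonometric polynomials.

We use the packing and covering theorems of Edmonds [11]. A family $F$ of vectors contains two disjoint bases of its span if $|F\setminus F'|\ge2(\operatorname{rk}F-\operatorname{rk}F')$ for all $F'\subseteq F$. It is a union of two independent sets if $|F'|\le2\operatorname{rk}F'$ for all $F'\subseteq F$.

Choose an index set $F$ maximizing $|F|-2\operatorname{rk}F$, and put $\rho_0=\operatorname{rk}F$. Maximality gives the first condition for $F$. It gives the second for the complement $F^c$, taken modulo the span of $F$.

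The forms in a basis are independent and uniform. Cauchy–Schwarz on two disjoint bases therefore gives
$$\int\prod_{a\in F}|f_a(u_a\cdot\alpha)|\,d\alpha\le\lambda^{|F|-2\rho_0}(\lambda\mu)^{\rho_0}.$$

Put $r'=|F^c|$ and $\rho'=\rho-\rho_0$. Write $F^c=I_1\cup I_2$, where both sets are bases of the quotient. Average the factors in $F^c$ over a coset of the subtorus orthogonal to the span of $F$. The average has modulus at most $\sum_z\prod_{a\in F^c}|\hat f_a(z_a)|$, summed over integer vectors $z$ with $\sum z_au_a$ in that span.

Such a $z$ is determined by its coordinates on $F^c\setminus I_1$, and also by those on $F^c\setminus I_2$. These sets are disjoint and each has $r'-\rho'$ elements. By Cauchy–Schwarz, the sum is at most $\mu^{2\rho'-r'}(\lambda\mu)^{r'-\rho'}$. The factors in $F$ are constant on each coset, so the two bounds multiply. ∎

The next lemma is a version of Katznelson's count [12] with explicit dependence on the dimensions.

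**Lemma 6.** *For $r\le d-2$, at most $(18\ell)^{d\rho}$ integer $d\times r$ matrices with entries in $[-\ell,\ell]$ have rank $\rho$.*

*Proof.* Consider the lattice of integer points in the row space. Let $z_1,\dots,z_\rho$ attain its successive minima in the sup norm, so that $\|z_i\|_\infty\le\ell$. By Henk's bound [13], the lattice has at most
$$2^{\rho}\prod_i\big(2\ell/\|z_i\|_\infty+1\big)\le\prod_i6\ell/\|z_i\|_\infty$$
points in $[-\ell,\ell]^r$. The $z_i$ determine the lattice. Hence the number of matrices is at most
$$\Big((6\ell)^d\sum_{z\in\mathbb Z^r\setminus\{0\}}\|z\|_\infty^{-d}\Big)^\rho\le\big((6\ell)^d\cdot2\cdot3^r\big)^\rho.\qquad∎$$

### C. Proof of Theorem 2 (correlated sampling)

#### 1) Parameters

Put $L=\log N$ and $\Lambda=\sqrt{L\log L}+\log(1/\tau)$. In our time unit, the Montgomery–Vaughan inequality [10] says that for every interval $I$,
$$\Big|\int_I\Big|\sum_nx_ne^{i\omega_nt}\Big|^2dt-|I|\,\|x\|^2\Big|\le\frac\epsilon4\|x\|^2.\tag{4}$$
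By (4) and the matrix Chernoff bound [4], $O(N\log(N/\tau)/\epsilon^2)$ independent uniform times in $[0,1]$ give (1). We may therefore assume that $N$ is large and that $\Lambda\le c_0L$ for a small constant $c_0$.

Set
$$d=\lceil\Lambda/\log L\rceil,\qquad \ell=\lfloor(Ne^{-c_1\Lambda})^{1/d}\rfloor,\qquad k=N/\ell^d,$$
$$K=\lceil c_3k\Lambda/\epsilon^2\rceil,\qquad C=K/k.$$
We choose $c_1$ large, then $c_3$ large, then $c_0$ small, and then the threshold for $N$. This ensures
$$d\log L\le2\Lambda,\quad L/d\le\Lambda,\quad d\le L,\quad L^8\le\ell\le e^\Lambda,$$
$$e^{c_1\Lambda}\le k\le2e^{c_1\Lambda},\quad C\le L^4,\quad 2K\le N.$$
Call an event *likely* if it fails with probability $O(e^{-3\Lambda})$. In Lemmas 7 and 8, implied constants do not depend on $c_1$ or $c_3$.

For the analysis, draw $2K$ shifts instead of $K$. Let $B_0=\{0,\dots,\ell-1\}^d$. A *vertex* $(j,v)$ has *label* $j\le2K$ and *position* $v$. Define
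$$g(t)=\frac1N\sum_ne^{i\omega_nt},\qquad W\big((i,v),(j,w)\big)=g\big(t(i,v)-t(j,w)\big)$$
for positions in $B_0$. Let $W_{ij}$ be the block with labels $i,j$. All arguments of $g$ here lie in $(-2,2)$.

We use two facts repeatedly.

- By (4), the set $\{|t|\le2:|g(t)|>\lambda\}$ has measure at most $p(\lambda)=5/(N\lambda^2)$.
- For linearly independent $u_1,\dots,u_h\in\mathbb Z^d$, the joint density of the $u_a\cdot\alpha$ is at most $(d\ell)^h$. To see this, condition on the coordinates of $\alpha$ outside a nonzero $h\times h$ minor.

#### 2) Small entries

**Lemma 7.** *There is an absolute constant $a$ with the following property. Put $\lambda=L^{-a}$ and write $W=W^\sharp+W^\flat$, where $W^\sharp$ retains the entries of modulus greater than $\lambda$. It is likely that $\|W_{jj}\|\le2$ and $\|W^\flat_{ij}\|\le d^{-2}$ for all $i,j$.*

*Proof.* Put $\lambda_0=e^{-8\Lambda}$, $p=p(\lambda_0)$, and
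$$U_{ij}=\{u\in\mathbb Z^d:\|u\|_\infty<\ell,\ |g(s_i-s_j+u\cdot\alpha)|>\lambda_0\}.$$
Union bounds give three estimates.

- The set $U_{jj}$, which does not depend on $j$, differs from $\{0\}$ with probability at most $(2\ell)^d\,d\ell\,p=e^{O(\Lambda)}/k$.
- Some $U_{ij}$ with $i\ne j$ has three noncollinear points with probability at most $(2K)^2(2\ell)^{3d}(d\ell)^2p^3=e^{O(\Lambda)}/k$.
- Some $U_{ij}$ with $i\ne j$ has two points at sup distance less than $\ell/q$ with probability at most $(2K)^2(2\ell)^d(3\ell/q)^d\,d\ell\,p^2=e^{O(\Lambda)}q^{-d}$.

Take $q$ to be a large fixed power of $L$. It is then likely that $U_{jj}=\{0\}$ and that every $U_{ij}$ has at most $2q+1$ points.

For the remaining entries, regard $f=g\mathbf 1_{|g|\le\lambda_0}$ on $[-2,2)$ as a function on $\mathbb R/4\mathbb Z$ with normalized measure. Frequency separation bounds the Fourier coefficients of $g$ by $O(L/N)$. Also $\|g\|_2^2\le2/N$, so $\|g-f\|_1\le2/(N\lambda_0)$. Thus translates and conjugates of $f$ satisfy Lemma 5 with parameters $\lambda_0$ and $\mu=3/(N\lambda_0)$.

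Let $r\in\{d-3,d-2\}$ be even, and put
$$F_{ij}(x)=\sum_{\|u\|_\infty<\ell}f(s_i-s_j+u\cdot\alpha)\,e(u\cdot x).$$
If $\alpha$ were uniform on $(\mathbb R/4\mathbb Z)^d$, Lemmas 5 and 6 would give
$$\mathbf E|F_{ij}(x)|^r\le\lambda_0^r\sum_{\rho\ge0}\Big(\frac{3\cdot18^d}{k\lambda_0^2}\Big)^\rho\le2\lambda_0^r.$$
The true law of $\alpha$ has density at most $(4d\ell)^d\le N$ relative to this one.

Apply Markov's inequality and sum over $i,j$ and the $(2\ell)^d\le N$ points $x$ of the grid of spacing $1/(2\ell)$ in $\mathbb T^d$. All these $|F_{ij}(x)|$ are at most $e^{-\Lambda}$, except with probability $2N^4e^{-7\Lambda r}\le1/N$.

The grid values are the eigenvalues of a circulant matrix containing $(f(t(i,v)-t(j,w)))_{v,w}$ as a submatrix. So that block has norm at most $e^{-\Lambda}$. Consequently $\|W_{jj}\|\le1+e^{-\Lambda}$ and $\|W^\flat_{ij}\|\le e^{-\Lambda}+(2q+1)\lambda$. Take $\lambda=1/(qL^3)$. ∎

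#### 3) Large entries

Join two distinct vertices by an edge if their entry in $W^\sharp$ is nonzero. Call a vertex set $Y$ *linked* if any two of its elements are connected by a chain in $Y$ whose consecutive members are at graph distance at most two. Translations act on positions only.

**Lemma 8.** *It is likely that there is a family $\mathcal P$ of at most $ke^{O(\Lambda)}$ subsets of $\{1,\dots,2K\}\times\mathbb Z^d$, each of size $L^{O(1)}$, such that every linked set with at most $3d$ labels lies in a translate of a member of $\mathcal P$.*

*Proof.* Let $Y$ be such a set. Translate so that one vertex of $Y$, the root, has position $0$. The translate of $B_0$ lies in a cube $B^+$ of side $(1+1/d)\ell$, chosen from a fixed list of $(d+1)^d$ cubes.

We explore $Y$ while maintaining a tree of vertices $(i,b_i)$ with distinct labels and a subspace $U\subseteq\mathbb R^d$. Initially the tree is the root and $U=\{0\}$. A vertex $(i,v)$ is *covered* if $i$ is a label of the tree and $v-b_i\in U$.

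An edge from a covered vertex $(i,v)$ to an uncovered vertex $(j,w)$ is processed in one of two ways.

- If $j$ is a new label, attach $(j,b_j)$ to $(i,b_i)$, where $b_j=b_i+w-v$. This is a *tree step*.
- Otherwise $u=b_i+w-v-b_j$ lies outside $U$. Enlarge $U$ to include $u$. This is a *chord step*, and it records an edge from $(i,b_i)$ to $(j,b_j+u)$.

In both cases $(j,w)$ becomes covered.

While $Y$ is not covered, process a path of length at most two from a covered vertex of $Y$ to an uncovered one. Stop at once if a second chord occurs. Each path adds a label of $Y$ or a chord, so there are at most $8d$ steps. Hence $\|b_i\|_\infty\le8d\ell$, and chord vectors satisfy $\|u\|_\infty\le17d\ell$.

Before the first chord, new positions lie in $B^+$. After it, they lie in $B^++\{z\in U:\|z\|_\infty\le9d\ell\}$. This region is covered by $O(d^2)$ cubes of side $(1+2/d)\ell$, so it contains $O(d^2\ell^d)$ integer points.

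A *record* consists of $B^+$, the root label, and a sequence of steps obeying these restrictions. It is *realized* if the time difference along each of its edges lies in $\{|t|\le2:|g(t)|>\lambda\}$.

A record with $n$ tree steps and $h\le2$ chords is realized with probability at most $p(\lambda)^n(d\ell\,p(\lambda))^h$. Indeed, given $\alpha$, the time differences along the tree edges have joint density at most one, because each step introduces a new shift. The difference along a chord is a signed sum of these differences plus $u\cdot\alpha$, and the chord vectors are linearly independent.

We now sum over records. The choice of root and cube contributes $ke^{O(\Lambda)}$. Each tree step contributes
$$9d\cdot2K\cdot O(d^2\ell^d)\,p(\lambda)=L^{O(1)}.$$
Each chord contributes $(9d)^2(35d\ell)^d\,d\ell\,p(\lambda)=e^{O(\Lambda)}/k$. The expected number of realized records with $h$ chords is therefore at most $k^{1-h}e^{O(\Lambda)}$.

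At most $17d\ell(3\ell/q')^d$ chord vectors are multiples of an integer vector of sup norm less than $\ell/q'$. The expected number of realized one-chord records of this kind is at most $e^{O(\Lambda)}(q')^{-d}$.

Take $q'$ to be a large fixed power of $L$. By Markov's inequality, it is likely that no realized record has two chords or a chord of this short kind, and that at most $ke^{O(\Lambda)}$ records are realized. Every exploration then covers its set $Y$.

For each realized record, put into $\mathcal P$ the set of covered vertices whose positions have sup norm below $\ell$. This set has at most $9d(2q'+1)$ elements. ∎

#### 4) Random signs

From here on, implied constants may depend on $c_1$. For an axis-parallel box $B\subset\mathbb Z^d$, define $R_j^B:\mathbb C^N\to\ell^2(B)$ by
$$(R_j^Bx)(v)=N^{-1/2}\sum_nx_ne^{i\omega_nt(j,v)},\qquad X_j^B=(R_j^B)^*R_j^B.$$
Translating $B$ conjugates all the $X_j^B$ by the same diagonal unitary matrix. For $B\subseteq B_0$, the product $R_i^B(R_j^B)^*$ is a submatrix of $W_{ij}$. On the event of Lemma 7 we thus have $\|X_j^B\|\le2$.

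Put $\theta_n=\omega_n\alpha/2\pi\in\mathbb T^d$ and $\beta=L^7/\ell$. A *bin* is the set of indices $n$ with $\theta_n$ in a cube of side $2\beta$ whose corner lies in $\beta\mathbb Z^d\cap[0,1)^d$. There are at most $N$ bins.

Suppose that $n_0$ of the $\theta_n$ lie in a cube of side $1/(6d\ell)$. Testing $X_j^{B_0}$ on the vector with entries $e^{-i\omega_ns_j}$ at those indices gives $\ell^dn_0/(4N)\le2$. So each bin has at most $8k(12dL^7+1)^d=e^{O(\Lambda)}$ elements.

The next lemma combines random signs with sparse approximation, a strategy familiar from [14].

**Lemma 9.** *Fix $\alpha$ and shifts satisfying Lemmas 7 and 8, and fix a box $B\subseteq B_0$. Write $X_j=X_j^B$ and $\sigma=\|\sum_{j\le2K}X_j\|$. For independent uniform signs $\xi_j$, it is likely that every unit vector $x$ supported in a bin satisfies*
$$\Big|\sum_{j\le K}\xi_j\,x^*(X_j-X_{j+K})x\Big|=O(\sqrt{\sigma\Lambda}).$$

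*Proof.* For $h\in\mathbb R^{2K}$, put $\phi(h)=\sum_{j\le K}\xi_j(h_j-h_{j+K})$. For a subspace $F$ and a box $B'$ contained in a translate of $B$, let
$$\Pi(F,B')=\big\{(\|R_j^{B'}x\|^2)_{j\le2K}:x\in F,\ \|x\|\le1\big\}.$$
If $0\preceq X,X'\preceq2I$, then $(X-X')^2\preceq4(X+X')$. The matrix Rademacher inequality [4, Theorem 4.1] therefore gives
$$\Pr\Big\{\sup_{\Pi(F,B')}|\phi|\ge t\Big\}\le2\dim(F)\,e^{-t^2/(8\sigma)}.\tag{5}$$

For $P\in\mathcal P$, let $F_P$ be spanned by the vectors $(e^{-i\omega_nt(j,v)})_n$ with $(j,v)\in P$. Let $\mathcal H_0$ be the union of the sets $\Pi(F_P,B')$, where $B'$ ranges over the bounding boxes of subsets of $P$ that fit in a translate of $B$. Each $P$ gives at most $|P|^{2d}=e^{O(\Lambda)}$ boxes.

Put $\mathcal H=6\operatorname{conv}\mathcal H_0$. By (5), the bound $\sup_{\mathcal H}|\phi|=O(\sqrt{\sigma\Lambda})$ is likely and also holds in expectation.

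*Approximation.* For a unit vector $x$, let $\pi(x)=(\|R_jx\|^2)_{j\le 2K}$, where $R_j=R_j^B$. We claim that some $h\in\mathcal H$ satisfies
$$\|\pi(x)-h\|^2\le56\sigma/d.\tag{6}$$

We use matching pursuit. Start with $z=x$. While some $j$ has $\|R_jz\|^2>2/d$, replace $z$ by $z-X_jz/2$. This lowers $\|z\|^2$ by at least $\|R_jz\|^2/2$, so there are fewer than $d$ steps.

Let $R$ be the operator obtained by stacking the $R_j$. At the end, $x-z=R^*y$, where $y$ is supported on a set $S$ of at most $d$ labels. Moreover $\|y\|\le\sqrt d$ and $\|R^*y\|\le2$.

Restrict $W$ and the graph to positions in $B$. Partition $S\times B$ into maximal linked sets $Y_a$ of this restricted graph, and write $y=\sum y_a$ accordingly. The closed neighborhoods of the $Y_a$ are disjoint and contain the supports of the vectors $W^\sharp y_a$. Since $W^\flat$ has norm at most $1/d$ on $S\times B$,
$$\sum_a\|R^*y_a\|^2\le y^*W^\sharp y+1\le\|R^*y\|^2+2\le6.$$

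Let $D_a$ be the bounding box of the positions in the closed neighborhood of $Y_a$, and put
$$h_j=\sum_a\|R_j^{D_a}R^*y_a\|^2.$$
Adding at most $2d$ neighbors to $Y_a$ gives a linked set with bounding box $D_a$ and at most $3d$ labels. Lemma 8 and translation invariance show that $h\in\mathcal H$.

For each label $j$, compare in turn
$$\|R_jx\|,\qquad \|(Wy)_j\|,\qquad \|(W^\sharp y)_j\|=\Big(\sum_a\|\mathbf 1_{D_a}(W^\sharp y_a)_j\|^2\Big)^{1/2},\qquad\sqrt{h_j}.$$
The block row of $W^\flat$ from the labels $S$ to the label $j$ has norm at most $d^{-3/2}$. So successive quantities differ by at most $\sqrt{2/d}$, $1/d$, and $1/d$.

It follows that $|\sqrt{\pi_j(x)}-\sqrt{h_j}|\le2/\sqrt d$. Together with $\sum_j(\pi_j(x)+h_j)\le7\sigma$, this proves (6).

*The remainder.* Fix a bin. Let $Z$ be the supremum of $|\phi(\pi(x)-h)|$ over unit vectors $x$ supported in it and $h\in\mathcal H$ satisfying (6). By (5) and the bound on bin sizes, $\mathbf EZ=O(\sqrt{\sigma\Lambda})$.

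As a function of the signs, $Z$ is convex and $O(\sqrt{\sigma/d})$-Lipschitz. Talagrand's concentration inequality [15] gives $Z\le\mathbf EZ+O(\sqrt{\sigma L/d})$ except with probability $N^{-2}$. Since $L/d\le\Lambda$, a union bound over the bins finishes the proof. ∎

#### 5) From bins to all frequencies

Put $Q_B=\sum_{j\le K}X_j^B$. Let $P_z$ be the coordinate projection onto $\{n:\theta_n\in z+[0,\beta)^d\}$, and define
$$\operatorname{Loc}(Q)=\beta^{-d}\int_{\mathbb T^d}P_zQP_z\,dz.$$
This map is positive and fixes $I$. Hence $\|\operatorname{Loc}(Q_B)-CI\|$ is at most the largest value of $|x^*Q_Bx-C|$ over unit vectors $x$ supported in a bin.

Suppose that $B\subseteq B_0$ and $|B|\ge(1-L^{-2})\ell^d$. We claim that, for a constant $c_2$ independent of $c_3$ and every $b\ge C$,
$$\Pr\big\{\|\operatorname{Loc}(Q_B)-CI\|>\epsilon C/3+c_2\sqrt{b\Lambda}\big\}\le4\Pr\{\|Q_B\|>b\}+O(e^{-3\Lambda}).\tag{7}$$

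Let $Q'_B$ be formed from the other $K$ shifts. Condition on $\alpha$ with $\|W_{jj}\|\le2$ and on the first $K$ shifts, and choose a vector $x$ witnessing the deviation. By (4), $x^*Q'_Bx$ has mean within $\epsilon C/3$ of $C$. Its summands lie in $[0,2]$, so its variance is at most $3C$. With conditional probability at least $1/2$, therefore,
$$|x^*(Q_B-Q'_B)x|>(c_2-3)\sqrt{b\Lambda}.$$
Randomly exchanging $s_j$ with $s_{j+K}$ preserves the joint law and leaves $Q_B+Q_B'$ unchanged. Lemma 9 bounds the probability of such a discrepancy by $2\Pr\{\|Q_B\|>b\}+O(e^{-3\Lambda})$. This proves (7).

Comparing entries shows that $\operatorname{Loc}(Q_B)=\mathbf E_uQ_{B+u}$. Here the coordinates of $u$ are independent integers with law $\sin^2(\pi\beta m)/(\pi^2\beta m^2)$ at $m\ne0$ and mass $\beta$ at $0$. With $w=\lceil\ell/L^4\rceil$, we have $\Pr\{\|u\|_\infty>w\}\le L^{-2}$.

Let $B_i=\{iw,\dots,\ell-1-iw\}^d$ and $Q_i=Q_{B_i}$. If $\|u\|_\infty\le w$, then $B_{i+1}\subseteq B_i+u$ and $B_{i+1}+u\subseteq B_i$. Therefore
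$$(1-L^{-2})Q_{i+1}\preceq\operatorname{Loc}(Q_i),\qquad\operatorname{Loc}(Q_{i+1})\preceq Q_i+L^{-2}\|Q_{i+1}\|I.\tag{8}$$

Put $i_0=\lceil2\log L\rceil$. Inequality (7) applies to $B_i$ for all $i\le i_0+2$. Choose $c_3=288c_2^2$, so that $c_2\sqrt{8C\Lambda}\le\epsilon C/6$.

We always have $\|Q_0\|\le b_0:=NC$. Put $b_{i+1}=2\sqrt{b_iC}$. Then (7) and (8) give
$$\Pr\{\|Q_{i+1}\|>b_{i+1}\}\le4\Pr\{\|Q_i\|>b_i\}+O(e^{-3\Lambda}).$$
Since $b_i=4C(N/4)^{2^{-i}}$, we have $b_i\le8C$ for $i\ge i_0$.

Apply (7) once more. Except with probability $L^{O(1)}e^{-3\Lambda}\le\tau$, both $\operatorname{Loc}(Q_{i_0})$ and $\operatorname{Loc}(Q_{i_0+2})$ are within $\epsilon C/2$ of $CI$. By (8),
$$\|Q_{i_0+1}-CI\|\le(\epsilon/2+O(L^{-2}))C.$$

Use $B=B_{i_0+1}$ in (3). Then $(1-L^{-2})CN\le M\le CN$, and $SS^*$ is the complex conjugate of $(N/M)Q_{i_0+1}$. Since $\epsilon\ge1/L$, condition (1) follows. ∎

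### D. Proof of Theorem 3 (arbitrary schemes)

The parameters in this section are independent of those in Appendix C.

#### 1) Random frequencies

Fix a set $\mathcal A$ of $N-1$ integer vectors, which we call the *pattern*. Smaller patterns may be padded arbitrarily. Let $\Omega=\{2\pi a\cdot\theta:a\in\mathcal A\}$, where the coordinates of $\theta$ are independent and uniform on $[0,\Theta]$. As $\Theta\to\infty$, this set is $\delta_{\min}$-separated with probability tending to one.

For fixed sampling times, the maps $t\mapsto\theta_ct\bmod1$ converge in law to independent Haar-random homomorphisms $\chi_c$ from the group generated by the times to $\mathbb T$. Call the open event $\|G_\Omega\|>16$ *failure*. By Lemma 4 and Fatou's lemma, $\tau$ is at least the infimum, over fixed $M$-tuples of times, of the Haar probability of failure.

We use the following criterion. Suppose there are a subset $\mathcal A'\subseteq\mathcal A$, a collection of $n$ of the samples, and fixed $a_0,t_0$ such that
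$$\|(a-a_0)\cdot\chi(t-t_0)\|_{\mathbb T}\le1/6\tag{9}$$
for all $a\in\mathcal A'$ and all those times $t$. Testing on a vector with aligned phases gives $\|G_\Omega\|\ge n|\mathcal A'|/(4M)$. So failure occurs whenever $n|\mathcal A'|>64M$.

Also, $G_\Omega$ has trace $N-1$. Failure is therefore certain if there are fewer than $(N-1)/16$ distinct times.

#### 2) The term $N\log(1/\tau)$

Use the pattern $\{0,\dots,N_1-1\}\times\{0,\dots,799\}$, where $N_1=\lfloor(N-1)/800\rfloor$. Whatever $\chi_1$ is, it sends some $n=\lceil M/(12N_1)\rceil$ samples into an arc of length $1/(12N_1)$. Let $t_0$ be one of them.

With probability at least $9600^{-n}$, all these samples satisfy $\|\chi_2(t-t_0)\|_{\mathbb T}\le1/9600$. To see this, partition $\mathbb T^n$ into cubes of side $1/9600$, take the most probable cube, and use translation invariance of Haar measure.

Criterion (9) then gives failure, so $\tau\ge9600^{-n}$. Together with $M\ge(N-1)/16$, this yields $M=\Omega(N\log(1/\tau))$.

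#### 3) The superlinear term

Put
$$n=\Big\lfloor\frac{(\log N)^{1/3}}{(\log\log N)^3}\Big\rfloor,\qquad\log K=n^{3/2}(\log n)^{5/2},$$
and suppose that $M\le nN/400$. We give one pattern that fails with probability at least $0.9-o(1)$ for every choice of times. This contradicts $\tau\le1/2$. The pattern is the union of two parts, each of size at most $N/3$ and each depending only on $N$.

We may assume that the schedule contains a set $T$ of $\lceil N/20\rceil$ distinct times. Translating all times preserves $\|G_\Omega\|$. After translating by a number outside their rational span, every rational linear relation among elements of $T$ has coefficient sum zero.

Let $\mathcal E(T)$ be the additive energy, the number of solutions of $t_1+t_2=t_3+t_4$ in $T$.

**Case 1: $\mathcal E(T)\ge|T|^3/K$.**

We use three known results.

- The Balog–Szemerédi–Gowers theorem [16] gives $T_1\subseteq T$ with $|T_1|\ge K^{-O(1)}|T|$ and $|T_1+T_1|\le K^{O(1)}|T_1|$.
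- Raghavan [17, Theorem 1.4] proves that a finite set $A$ with $|A+A|\le K'|A|$ is covered by $e^{f}$ translates of a convex coset progression of dimension at most $f$ and size at most $e^f|A|$. Here $f=O(\log(3K')\log\log(3K'))$. In a torsion-free group, such a progression is a homomorphic image of the integer points of a symmetric convex body.
- The arithmetic Kakeya construction of Green and Ruzsa [18], in the form [19, Theorem 2.4], gives for every large $N'$ a set of $N'$ integers containing a $\kappa$-term progression with every positive difference below $\kappa N'$. Here $\log\kappa=\Theta(\log N'/\log\log N')$.

The first part of our pattern is this Kakeya set, with $N'=\lfloor N/3\rfloor$. The idea of combining it with a pigeonhole argument comes from the lower bounds for linear hashing in [19].

The first two results give a convex progression $P$ of dimension at most $\Delta$ and size at most $e^\Delta N$, some translate $t_0+P$ of which contains at least $e^{-\Delta}N$ points of $T$. We may take $\Delta$ to be a fixed constant times $n^{3/2}(\log n)^{7/2}$. In particular, $\Delta^2=o(\log\kappa)$.

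A volume packing argument bounds the $j$-fold sumset by $|jP|\le(3j)^\Delta|P|$. Put $m=\lceil ne^\Delta\rceil$ and $h=m^3$. For some $1\le j<h$, the set $X=jP$ satisfies
$$|X+P|\le(3h)^{\Delta/(h-1)}|X|\le(1+m^{-2})|X|.$$

For a homomorphism $\eta$, let $f(\eta)=|X|^{-1}\sum_{x\in X}e(\eta(x))$. Then $|f(\eta)|\,|e(\eta(p))-1|\le2m^{-2}$ for $p\in P$. So every $\eta$ in $\mathcal B=\{|f|\ge1/2\}$ satisfies $\|\eta(p)\|_{\mathbb T}\le m^{-2}$ on $P$.

By Parseval and Cauchy–Schwarz,
$$\mathbf E|f|^{2h}\ge1/|hX|\ge(3h^2)^{-\Delta}/|P|.$$
The complement of $\mathcal B$ contributes at most $4^{1-h}/|P|$. Hence $\mathcal B$ has measure greater than $1/D$ for an integer $D\le Ne^{O(\Delta^2)}$.

For any $\chi_1$, two of the translates $\mathcal B+i\chi_1$ with $0\le i\le D$ must intersect. Thus some $1\le u\le D$ has $\|u\chi_1(p)\|_{\mathbb T}\le2m^{-2}$ throughout $P$.

Since $m\le\kappa$ and $D<\kappa N'$, the pattern contains an $m$-term progression with difference $u$. It satisfies (9) on $T\cap(t_0+P)$, and $me^{-\Delta}N\ge nN>64M$. Failure is certain.

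**Case 2: $\mathcal E(T)<|T|^3/K$.**

Set
$$s=\lceil\sqrt n\rceil,\qquad d=4s+2,\qquad\ell=\lfloor(|T|/n^{5s})^{1/d}\rfloor,\qquad b=|T|/\ell^d,$$
so that $n^{5s}\le b\le2n^{5s}$. Put $\ell_1=\lfloor\ell/(12d)\rfloor$ and $d'=\lfloor\log_2(N/(3\ell_1^d))\rfloor=O(\sqrt n\log n)$.

The second part of the pattern is $\{0,\dots,\ell_1-1\}^d\times\{0,1\}^{d'}$. Its size is between $N/6$ and $N/3$. Write $\chi$ and $\chi'$ for the homomorphisms belonging to its two factors.

Divide $\mathbb T^d$ into $\ell^d$ equal cubes. A *cell* is the set of times in $T$ that $\chi$ sends to one cube. Since $nN/6>64M$, criterion (9) shows that it suffices to find distinct $t_1,\dots,t_n$ in one cell with
$$\|\chi'_c(t_a-t_1)\|_{\mathbb T}\le\frac1{12d'}\quad\text{for all }a\le n,\ c\le d'.\tag{10}$$

*Few cells share a short sum.* A *short sum* of a cell is a number $\sum m_at_a$ involving between $1$ and $2s$ distinct points of the cell, with integer coefficients $0<|m_a|\le n^4$.

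We first show that a homogeneous rational linear system of rank $\rho\ge1$ in $r$ variables has at most $|T|^{r-\rho}K^{-1/2}$ solutions in distinct elements of $T$. Express $\rho$ variables in terms of the others. If a solution exists, each such expression involves at least two free variables, because relations have coefficient sum zero.

Fix all free variables except two that occur in one expression. For nonzero rationals $p,q$ and any $z$, Cauchy–Schwarz gives
$$\#\{(t,t')\in T^2:pt+qt'+z\in T\}\le\sqrt{|T|\,\mathcal E(T)}\le|T|^2K^{-1/2}.$$
The bound on solutions follows.

A short sum shared by two different cells gives a relation $\sum_{a\le r}m_at_a=0$ among $r\le4s=d-2$ distinct points. Fix the two cubes, the coefficients, and the assignment of variables to cubes.

The indicator of a cube is at most $(3/\ell)^d$ times a shifted product of Fejér kernels of degree $\ell-1$. Expand these kernels and average over $\chi$. Only terms with $\sum_at_au_a=0$ survive, where $u_a\in\mathbb Z^d$ are the Fourier indices. Lemma 6 and the bound on solutions show that the expected number of such tuples is at most
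$$(3/\ell)^{dr}\sum_{\rho\ge0}(18\ell)^{d\rho}|T|^{r-\rho}K^{-1/2}\le2(3^db)^rK^{-1/2}.$$

Summing over coefficients, two given cells share a short sum with probability at most $e^{O(n\log n)}K^{-1/2}$. So, with probability $1-o(1)$, at most $\ell^{2d}K^{-1/3}$ pairs of cells do so.

Call a cell *heavy* if it has at least $b/2$ points. Heavy cells contain at least half of $T$. The expected sum of squared cell sizes is at most $2^{d+1}b|T|$. By Markov's inequality and Cauchy–Schwarz, with probability at least $0.9$ there are at least $\ell^d/(80\cdot2^d)$ heavy cells. Fix $\chi$ with both properties.

*Many unrelated tuples.* Put $H=n^3$ and $J=H^{2nd'+3}$. We choose $J$ tuples of length $n$ in succession, each within one cell.

Let $Z$ consist of $0$ and all sums $\sum m_at_a$ with $|m_a|\le n^4$ formed from a previously chosen tuple. We require that the next tuple have no such sum in $Z$, except for the zero coefficient vector.

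We have $|Z-Z|\le e^{O(n^{3/2}\log^2n)}=K^{o(1)}$. If every heavy cell had a short sum in $Z-Z$, then one number would be shared by $\ell^dK^{-o(1)}$ cells. This contradicts the bound on pairs. So some heavy cell has no short sum in $Z-Z$.

Take $n$ disjoint subsets of this cell, each of size $b'=\lfloor b/(2n)\rfloor$, and draw $t_a$ uniformly from the $a$th. A nonzero coefficient vector with at most $s$ nonzero entries gives a short sum, which is not in $Z$.

For any other nonzero coefficient vector, select $s$ indices in its support and fix the remaining times. At most one choice of the selected times puts the sum in $Z$, since two choices would differ by a short sum in $Z-Z$.

The probability of violating our requirement is therefore at most $(2n^4+1)^n(b')^{-s}<1$. The next tuple exists.

*One tuple satisfies (10).* For each tuple, put $x_{a,c}=\chi'_c(t_a-t_1)$ for $2\le a\le n$ and $c\le d'$. Let $F_H$ be the Fejér kernel of degree $H-1$ and mean one, and define
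$$\Phi=\Big(1-36d'^2\sum_{a,c}\sin^2(\pi x_{a,c})\Big)\prod_{a,c}F_H(x_{a,c}).$$
If $\Phi>0$, then (10) holds.

The polynomial $\Phi$ has degree at most $H$ in each variable, and $|\Phi|\le H^{nd'+1}$. Since $\int F_H(x)\sin^2(\pi x)\,dx=1/(2H)$, its constant coefficient is at least $1-18nd'^3/H\ge1/2$.

By our choice of tuples, every nonconstant term is a nontrivial character of $\chi'$. Nonconstant terms from different tuples are different characters. Thus the $J$ variables $\Phi$ are uncorrelated and have mean at least $1/2$.

By Chebyshev's inequality, their sum is positive except with probability $4H^{2nd'+2}/J=4/H$. So failure has probability at least $0.9-o(1)$ in Case 2.

The two cases give $M>nN/400$. Combining this with part 2) proves Theorem 3. ∎
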